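# Stochastic Optimal Control with a CVaR Baseline Guarantee Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that no algorithm can decide whether some history-dependent policy has a strictly better conditional value-at-risk (CVaR) than a given baseline in a finite, exactly known, discounted Markov decision process (MDP). This holds for every fixed rational discount factor and every rational risk level in (0,1). It is also undecidable whether the expected return can be raised without worsening the CVaR. Among spectral risk measures whose distortion maps rationals to rationals, strict improvement is decidable only for the expectation and the worst case. For the probability of meeting a return target, it is decidable exactly when the rational discount factor is the reciprocal of an integer. The same construction shows that the strict threshold problem for the maximal termination probability of one-counter MDPs is undecidable.

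## 1 Introduction

This paper asks whether one can determine, from a model of the environment, that a baseline policy can be improved without taking on more risk. The question arises wherever a policy in use may only be replaced by one with a guarantee, as in health care, finance and online marketing. Chow and Ghavamzadeh [1] formulated such guarantees as a constrained control problem on a simulated MDP. They treated expected returns, and named risk-sensitive objectives as their first direction for future work. We show that, for most of the standard risk criteria, this extension has no exact algorithm even when the simulator is perfect.

We assume throughout that the MDP is finite, fully observed and given by rational numbers. The discount factor γ is a fixed rational in (0,1), policies may depend on the history, and comparisons are exact. Our results are the following.

1. For a spectral risk measure with rational distortion, strict improvement on the baseline is decidable if and only if the measure is the expectation or the worst case. For every other such measure, including CVaR, it is also undecidable whether a higher mean is attainable at no extra risk (Theorem 5).
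2. Strict improvement is undecidable for the mean minus a positive rational multiple of the standard deviation, and for the entropic value-at-risk at a dense set of levels (Theorem 7).
3. It is undecidable whether the maximal termination probability of a one-counter MDP exceeds 2/7 (Theorem 9).
4. Strict improvement of the probability that the discounted return meets a target is decidable if and only if 1/γ is an integer (Theorem 11).

These results do not rule out approximation to a prescribed additive error.

Dynamic programming on an augmented state space is known for CVaR and spectral risk measures [2, 3], and an approximation scheme is known for the entropic value-at-risk [4]. Randour, Raskin and Sankur [5] solved a gap version of the discounted chance constraint problem and left the exact version open. Termination values of one-counter MDPs can be approximated, but the threshold problem was left open in [6, 7]. The strongest earlier lower bound we know is due to Piribauer and Baier [8]. They proved that this problem, as well as chance constraints and CVaR for undiscounted integer rewards, is at least as hard as the Positivity problem for linear recurrences, whose decidability is unknown. When the model is uncertain, optimal robust improvement on a baseline is NP-hard [9], and undecidability is known for non-rectangular robust MDPs [10] and under partial observation [11]. In our instances nothing is hidden from the controller.

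All of our lower bounds come from one fact: it is undecidable whether ordinary value iteration ever becomes positive at a given state (Theorem 2). This question is Positivity-hard already for Markov chains [12], and richer specifications on the state distributions of an MDP were known to be undecidable [13]. We borrow several ideas:

- Conway's encoding of counter programs [14], and the simulation of machines by piecewise linear maps [15];
- the passage from signed to stochastic matrices, which goes back to Turakainen [16];
- the use of a common offset to simulate subtraction in value iteration, from Balaji et al. [17];
- the choice between two branches at a random counter value, from [8].

The obstacle is that the common offset depends on the entire computation, so it cannot be compared with a rational threshold. Our new device makes each branching step subtract in advance the offset that the next one will create. The total then telescopes.

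Sections 2 and 3 give the notation and the decision problems. Section 4 constructs an auxiliary MDP whose value iterates simulate a counter program. Section 5 relates the sign of these iterates to improvement on a baseline, and Section 6 derives the undecidability results. Section 7 treats chance constraints, and Section 8 concludes.

## 2 Preliminaries

An MDP has finite state and action spaces and an initial state. For each state $x$ and action $a$ it has a finitely supported distribution $P(\cdot\mid x,a)$ over pairs consisting of a reward and a next state. Actions that we do not describe at a state duplicate one that we do. Two MDPs are *within $e$* if their distributions $P(\cdot\mid x,a)$ are at $\ell_1$ distance at most $e$ for all $(x,a)$.

We write $\Pi_H$ for the set of randomized history-dependent policies, and $R=\sum_{t\ge0}\gamma^t r_t$ for the return. Random rewards are only a convenience. Storing each reward in the next state and paying it there multiplies every return by $\gamma$, which affects none of our reductions.

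A *distortion* is a convex nondecreasing function $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. It is *rational* if it maps rationals to rationals. The associated spectral risk measure, signed so that larger is better, is

$$
\rho_g(R)=\int_0^\infty g\big(\mathbb P(R>z)\big)\,dz-\int_{-\infty}^0\Big(1-g\big(\mathbb P(R>z)\big)\Big)\,dz .
$$

The expectation has $g(p)=p$. The worst case, meaning the essential infimum, has $g(p)=\mathbf 1\{p=1\}$. CVaR at level $\alpha\in(0,1)$, the mean of the worst $\alpha$-fraction of outcomes, has $g(p)=(p-1+\alpha)_+/\alpha$. Every distortion is continuous on $[0,1)$ and satisfies $g(p)\le p$, so $\rho_g(R)\le\mathbb E R$.

A *two-counter program* is a finite list of instructions of three kinds:

- increment a counter and jump;
- test a counter, jumping to one instruction if it is zero, and otherwise decrementing it and jumping to another;
- halt.

By a theorem of Minsky [18], there is a two-counter program for which it is undecidable, given the initial counter values, whether it halts. We fix such a program and call the initial counter values the *input*.

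## 3 Problem Formulation

Fix a rational $\gamma\in(0,1)$ and a criterion $\rho$. Write $\rho(\mu)$ for the value of $\rho$ on the return of policy $\mu$. An instance consists of an MDP with rational data and a stationary deterministic baseline $\mu^B$. With a perfect simulator and a risk-sensitive guarantee, the problem of [1] becomes

$$
\sup_{\mu\in\Pi_H}\ \mathbb E_\mu R\qquad\text{subject to}\qquad\rho(\mu)\ge\rho(\mu^B). \tag{1}
$$

We study two questions.

- **Improvement.** Is there a policy $\mu\in\Pi_H$ with $\rho(\mu)>\rho(\mu^B)$?
- **Guaranteed gain.** Is the value of (1) larger than $\mathbb E_{\mu^B}R$?

For the expectation, linear programming answers both.

## 4 The Auxiliary MDP

We first encode the program by a sequence of integers. Give each instruction its own prime, at least 5, and let $d$ be 6 times the product of these primes. A configuration with counters $c_1,c_2$ is encoded by $n=2^{c_1}3^{c_2}\pi$, where $\pi$ is the prime of the current instruction.

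The residue $i=n\bmod d$ determines the instruction and which counters are zero. One step of the program therefore multiplies $n$ by a rational $\lambda_i$ that depends only on $i$, and $d\lambda_i$ is a positive integer. Put $\lambda_i=1$ for halting residues and for residues that encode no configuration. Put $h_i=1$ for halting residues and $h_i=0$ otherwise.

Let $n_0$ encode the initial configuration, and define

$$
i_k=n_k\bmod d,\qquad n_{k+1}=\lambda_{i_k}n_k,\qquad t_0=0,\qquad t_{k+1}=t_k+n_k .
$$

The program halts if and only if $h_{i_k}=1$ for some $k$. The least such $k$ is its *halting time*. We call the interval $t_k\le t<t_{k+1}$ *phase $k$*.

Set $B=2^d>64$ and $\kappa=B^{-2}$. The numbers $B^{-\lambda_l}$ and $\kappa^{\lambda_l}$ are rational. We use vectors $y$ with coordinates $u$, $\sigma$, and $s_l,w_l,q_l$ for $l\in\mathbb Z_d$. For $t=t_k+j-1$ with $1\le j\le n_k$, define $y(t)$ by

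$$
u=1,\qquad \sigma=B^{\,j-n_k},\qquad s_l=B^{-\lambda_l j},\qquad w_l=\kappa^{\lambda_l j},\qquad q_l=\mathbf 1\{j\equiv l \bmod d\}.
$$

All coordinates lie in $[0,1]$. The coordinate $\sigma$ reaches 1 at the last step of the phase. At that step $q$ identifies $i_k$, while $s_{i_k}$ and $w_{i_k}$ record the length of the next phase.

The action set is $\mathcal A=\{\mathrm{run}\}\cup\mathbb Z_d$. To each action we attach a linear map and a linear form:

$$
\begin{aligned}
L_{\rm run}\,y&=\big(u,\ B\sigma,\ (B^{-\lambda_l}s_l)_l,\ (\kappa^{\lambda_l}w_l)_l,\ (q_{l-1})_l\big),\\
L_i\,y&=\big(u,\ Bs_i,\ (B^{-\lambda_l}u)_l,\ (\kappa^{\lambda_l}u)_l,\ (\mathbf 1\{l=1\}u)_l\big),\\
b_{\rm run}(y)&=0,\\
b_i(y)&=2B\,(u-w_i+h_iu)-10B\,(2u-\sigma-q_i).
\end{aligned}
$$

Let $a_t=i_k$ if $t$ is the last step of phase $k$, and let $a_t=\mathrm{run}$ otherwise.

**Lemma 1.** *For every $t\ge0$:*

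*(a) $y(t+1)=L_{a_t}y(t)$.*

*(b) For every action $a$, all coordinates of $L_ay(t)$ lie in $[0,B]$.*

*(c) $b_{a_t}(y(t))\ge b_a(y(t))+B$ for every $a\ne a_t$.*

*Proof.* Inside a phase, (a) is immediate from the definitions. At the last step of phase $k$ we have $s_{i_k}=B^{-n_{k+1}}$. So $L_{i_k}$ sets $\sigma=B^{1-n_{k+1}}$ and gives the other coordinates their values for $j=1$.

For (b), each coordinate of $L_ay$ is one coordinate of $y$ multiplied by a number in $[0,B]$.

For (c), first suppose that $a_t=i_k$. Then $\sigma=q_{i_k}=1$, so

$$
b_{a_t}(y(t))=2B\,\big(1-\kappa^{n_{k+1}}+h_{i_k}\big)\ge B. \tag{2}
$$

Next, at any time $t$, let $i\in\mathbb Z_d$ differ from $a_t$. Then $\sigma\le\frac12$ or $q_i=0$, so $b_i(y(t))\le4B-5B=-B$. Together with $b_{\rm run}=0$, these two bounds give (c). ∎

The state space $\mathcal X$ of the *auxiliary MDP* consists of the zero vector $\mathbf 0$ and the signed unit vectors $\pm\mathbf e_m$, where $m$ ranges over the coordinates of $y$. For $x\in\mathcal X$ and $a\in\mathcal A$, expand the linear form

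$$
\langle x,L_ay\rangle+b_a(y)=\sum_m \xi_m y_m .
$$

Its coefficients satisfy $\sum_m|\xi_m|\le B+6B+40B\le1/\kappa$. Under action $a$, state $x$ moves to $\operatorname{sign}(\xi_m)\mathbf e_m$ with probability $\kappa|\xi_m|$, and to $\mathbf 0$ with the remaining probability. This defines a rational transition kernel $Q$ that does not depend on the input. For every vector $y$,

$$
\sum_{x'}Q(x'\mid x,a)\,\langle x',y\rangle=\kappa\big(\langle x,L_ay\rangle+b_a(y)\big). \tag{3}
$$

For a terminal payoff $v:\mathcal X\to\mathbb Q$, define the value iterates

$$
V_0=v,\qquad V_{N+1}(x)=\max_{a\in\mathcal A}\sum_{x'}Q(x'\mid x,a)V_N(x'),\qquad W_N=V_N(\mathbf 0).
$$

Thus $W_N$ is the largest value of $\mathbb E\,v(x_N)$ attainable from $\mathbf 0$, and a deterministic Markov policy attains it.

**Theorem 2 (Value Iteration).** *From the input one can compute a rational payoff $v$ with $|v|\le\frac12$ such that:*

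*(a) If the program does not halt, then $W_N<0$ for all $N$.*

*(b) If it halts at time $k^*$, then $W_N>0$ for all large $N$, and $W_N\le2^{-k^*}$ for all $N$.*

*Proof.* For $t$ in phase $k$, put

$$
o_t=2B\Big(-\kappa^{t_{k+1}}+\sum_{l<k}h_{i_l}\kappa^{t_{l+1}}\Big).
$$

Inside a phase $o_t$ is constant. If $t+1=t_{k+1}$, then

$$
o_{t+1}-o_t=2B\big(\kappa^{t_{k+1}}-\kappa^{t_{k+2}}+h_{i_k}\kappa^{t_{k+1}}\big).
$$

By (2), in both cases

$$
o_{t+1}=o_t+\kappa^{t+1}b_{a_t}(y(t)). \tag{4}
$$

Define $v(x)=\frac14\big(o_0+\langle x,y(0)\rangle\big)$. This payoff is rational and computable from $n_0$, and $|v|\le\frac12$. We claim that for all $t$ and $x$,

$$
4V_t(x)=o_t+\kappa^t\langle x,y(t)\rangle .
$$

The claim holds at $t=0$. If it holds at $t$, then (3) gives

$$
4V_{t+1}(x)=o_t+\kappa^{t+1}\max_{a}\big\{\langle x,L_ay(t)\rangle+b_a(y(t))\big\}.
$$

By Lemma 1(b), the first term in the braces varies by at most $B$ as $a$ varies. By Lemma 1(c), the maximum is therefore attained at $a_t$, for every $x$. Lemma 1(a) and (4) now give the claim at $t+1$.

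In particular $W_t=o_t/4$. If the program does not halt, then $o_t=-2B\kappa^{t_{k+1}}<0$ in every phase $k$.

Suppose that it halts at time $k^*$. In every phase $k>k^*$, the sum defining $o_t$ contains the term $\kappa^{t_{k^*+1}}>\kappa^{t_{k+1}}$, so $o_t>0$. Since $t_{l+1}\ge l+1$, we also have, for all $t$,

$$
o_t\le2B\sum_{l\ge k^*}\kappa^{l+1}\le4B\kappa^{k^*+1}\le2^{-k^*}. \qquad ∎
$$

## 5 A Condition for Improvement

We now give the controller the option of ending the process with a lottery. Fix rational numbers $p_0\in(0,1)$, $0<\varepsilon<\min\{p_0,1-p_0\}$, and $r_{\rm win}>r_{\rm lose}$.

For a payoff $v$ with $|v|\le1$, the MDP $M(v)$ starts at $\mathbf 0$. Actions in $\mathcal A$ move according to $Q$ and pay nothing. A new action, *stop*, taken at state $x$, pays $r_{\rm win}$ with probability

$$
p(x)=p_0+\varepsilon v(x)
$$

and pays $r_{\rm lose}$ otherwise. It leads to an absorbing state with zero reward. The baseline always plays run, so its return is 0.

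Given a policy, let $\tau\le\infty$ be the time at which it stops. Let $x'_t=x_t$ for $t\le\tau$, and continue $x'$ after $\tau$ according to $Q$ with the action run. Then $V_{N-t}(x'_t)$, for $0\le t\le N$, is a supermartingale. Hence

$$
\mathbb E\,v(x'_N)\le W_N\qquad\text{for every }N. \tag{5}
$$

A controller could try to beat this bound by stopping at a random time, whenever $v(x_t)$ happens to be large. Because of discounting, doing so mixes lotteries of different sizes. We show that a risk-averse criterion charges more for this mixing than the controller can gain.

Fix a rational distortion $g$ other than those of the expectation and the worst case. Given $p_0$, take $r_{\rm win}=1-g(p_0)$ and $r_{\rm lose}=-g(p_0)$. For $p,m\in[0,1]$ define

$$
\Phi(p,m)=\big(1-g(p_0)\big)\,g(mp)-g(p_0)\Big(1-g\big(1-m(1-p)\big)\Big).
$$

This function is convex in $m$, with $\Phi(p,0)=0$ and $\Phi(p,1)=g(p)-g(p_0)$.

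**Lemma 3.** *There is a rational $p_0\in(0,1)$ with $\Phi(p_0,\frac12)<0$. For such a $p_0$, the difference $g(p)-g(p_0)$ has the same sign as $p-p_0$.*

*Proof.* Rearranging gives

$$
\Phi(p_0,\tfrac12)=\big(1-g(p_0)\big)\Big[g\big(\tfrac{p_0}2\big)-\tfrac{g(p_0)}2\Big]+g(p_0)\Big[g\big(\tfrac{1+p_0}2\big)-\tfrac{1+g(p_0)}2\Big].
$$

Both brackets are nonpositive by convexity.

If $g$ is not linear on $[0,1)$, choose a rational $p_0<1$ such that $g$ is not linear on $[0,p_0]$. The first bracket is then negative, and its coefficient is positive.

Otherwise $g(p)=\chi p$ on $[0,1)$, where $0<\chi<1$ because of the two excluded cases. For any $p_0$, the second bracket equals $(\chi-1)/2<0$, and its coefficient is positive.

Finally, $\Phi(p_0,\frac12)<0$ forces $g(p_0)>0$. The last assertion follows because $g(p)/p$ is nondecreasing. ∎

Fix this $p_0$. By continuity we can choose $c>0$, and then a small rational $\varepsilon>0$, such that

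$$
\Phi(p,\tfrac12)\le-c\ \text{ whenever }|p-p_0|\le\varepsilon,\qquad 4\varepsilon\le c(1-\gamma)(1-p_0). \tag{6}
$$

These constants depend only on $g$ and $\gamma$.

**Lemma 4 (Condition for Improvement).** *Let $|v|\le1$. In $M(v)$:*

*(a) If $W_N>0$ for some $N$, then a deterministic Markov policy has $\mathbb ER\ge\rho_g(R)>0$.*

*(b) If $W_N<0$ for all $N$, then every policy that stops with positive probability has $\rho_g(R)<0$.*

*Proof.* Fix a policy and let $m_t=\mathbb P(\tau\le t)$. Let

$$
\bar p_t=p_0+\varepsilon\,\mathbb E\big[v(x_\tau)\mid\tau\le t\big]
$$

be the probability of winning given $\tau\le t$, with $\bar p_t=p_0$ if $m_t=0$.

For $\gamma^{t+1}r_{\rm win}<z<\gamma^tr_{\rm win}$ we have $\mathbb P(R>z)=m_t\bar p_t$. For $\gamma^tr_{\rm lose}<z<\gamma^{t+1}r_{\rm lose}$ we have $\mathbb P(R>z)=1-m_t(1-\bar p_t)$. Integrating over these intervals gives

$$
\rho_g(R)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\Phi(\bar p_t,m_t). \tag{7}
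$$

If $\tau=N$ almost surely, this reduces to

$$
\rho_g(R)=\gamma^N\big(g(\bar p_N)-g(p_0)\big). \tag{8}
$$

For (a), follow an optimal $N$-step policy of the auxiliary MDP and then stop. Then $\bar p_N=p_0+\varepsilon W_N>p_0$, so (8) is positive by Lemma 3.

For (b), convexity of $g$ gives $g(p)-g(p_0)\le(p-p_0)_+/(1-p_0)$. Interpolating $\Phi(p,\cdot)$ between the points $0$, $\frac12$ and $1$, we obtain from (6) that, for $|p-p_0|\le\varepsilon$,

$$
\Phi(p,m)\le
\begin{cases}
-2cm, & m\le\frac12,\\[2pt]
-2c(1-m)+\dfrac{(p-p_0)_+}{1-p_0}, & m>\frac12 .
\end{cases} \tag{9}
$$

If $m_t\le\frac12$ for all $t$, then (7) is negative, because some $m_t$ is positive.

Otherwise let $N$ be the first time with $m_N>\frac12$. With the convention $m_{-1}=0$, put

$$
\delta=\mathbb P(\tau\ne N)=m_{N-1}+(1-m_N).
$$

If $\delta=0$, then (5) gives $\bar p_N\le p_0+\varepsilon W_N<p_0$, so (8) is negative by Lemma 3.

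Suppose that $\delta>0$, and let $t\ge N$. The variables $v(x_\tau)\mathbf 1\{\tau\le t\}$ and $v(x'_N)$ agree on $\{\tau=N\}$ and differ by at most 2 elsewhere. By (5), the first has expectation at most $2\delta$. Since $m_t>\frac12$, it follows that $\bar p_t-p_0\le4\varepsilon\delta$.

Now apply (9) to every term of (7), and keep the negative contributions only at times $N-1$ and $N$. This gives

$$
\sum_t\gamma^t\Phi(\bar p_t,m_t)\le-2c\gamma^N\delta+\frac{\gamma^N}{1-\gamma}\cdot\frac{4\varepsilon\delta}{1-p_0}\le-c\gamma^N\delta<0,
$$

where the second inequality uses (6). ∎

## 6 Undecidability

Theorem 2 and Lemma 4 together give the main result.

**Theorem 5 (Dichotomy).** *Fix a rational $\gamma\in(0,1)$ and a rational distortion $g$. If $\rho_g$ is the expectation or the worst case, then Improvement is decidable. Otherwise both Improvement and Guaranteed gain are undecidable. In that case no algorithm can distinguish between the following situations:*

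*(i) Some deterministic Markov policy is strictly better than the baseline in both $\rho_g$ and the mean.*

*(ii) Every policy feasible for (1) has return 0 almost surely, as the baseline does.*

*This holds on instances that share one state space, one action space and one set of rewards, and differ only in the outcome probabilities of one action. In particular, it holds for CVaR at every rational level $\alpha\in(0,1)$.*

*Proof.* For the expectation, use linear programming. For the worst case, note that the discounted sum is a continuous function of the trajectory. The essential infimum of $R$ is thus its infimum over the trajectories all of whose prefixes have positive probability. The optimal worst case is therefore the value of the finite turn-based discounted game in which an opponent selects each outcome from the support of $P(\cdot\mid x,a)$. Both players of such a game have optimal stationary deterministic strategies [19], so its rational value can be found by enumeration. The value of the baseline is found in the same way.

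For any other $g$, map the input of the program to $M(v)$, with $v$ from Theorem 2. If the program halts, Lemma 4(a) gives (i). If it does not, Lemma 4(b) shows that a feasible policy almost surely never stops, which gives (ii). Both questions have the answer yes under (i) and no under (ii). Only the probabilities $p(x)$ depend on the input. ∎

The method of [1] works with a bound on the error of the simulator. One might hope to compute how small that error must be for a true improvement to become certifiable. This is also impossible.

**Corollary 6 (Simulator Accuracy).** *Fix $\gamma$ and $g$ in the undecidable case of Theorem 5. No computable function $e$ from instances to positive rationals has the following property: whenever the baseline can be improved in $M$, it can be improved in every MDP within $e(M)$ of $M$.*

*Proof.* Suppose that $e$ exists. Given an input, form $M=M(v)$ and put $\zeta=\min\{\frac12,\,e(M)/(2\varepsilon)\}$. Then $|v-\zeta|\le1$, and $M(v-\zeta)$ is within $e(M)$ of $M$. The value iterates of $v-\zeta$ at $\mathbf 0$ are $W_N-\zeta$.

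If the program halts at time $k^*$, the baseline can be improved in $M$, and hence in $M(v-\zeta)$. By Lemma 4(b), $W_N\ge\zeta$ for some $N$. Theorem 2(b) then gives $k^*\le\log_2(1/\zeta)$. Running the program for that many steps would decide halting. ∎

We next treat two common criteria that are not spectral. The entropic value-at-risk is

$$
\mathrm{EVaR}_\alpha(R)=\sup_{s>0}\ -\tfrac1s\log\big(\mathbb E\,e^{-sR}/\alpha\big).
$$

**Theorem 7 (Standard Deviation and EVaR).** *Fix a rational $\gamma\in(0,1)$. Improvement is undecidable for $\mathbb ER-\omega\sqrt{\operatorname{Var}R}$, for every rational $\omega>0$. It is undecidable for $\mathrm{EVaR}_\alpha$ whenever $\alpha=2\nu/(1+\nu^2)$ for a rational $\nu>1$.*

*Proof.* Both criteria vanish on the baseline of $M(v)$. Each is positive if and only if $\mathbb E\,\ell(sR)<\psi^*$ for some $s>0$, where $\ell$ and $\psi^*$ are given in the table. For EVaR this follows from the definition. For the first criterion it follows because $\inf_{s>0}\mathbb E(1-sR)^2$ equals $1-(\mathbb ER)^2/\mathbb ER^2$ when $\mathbb ER>0$, and equals 1 otherwise. The table also gives the lottery we use.

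| criterion | $\ell(z)$ | $\psi^*$ | $p_0$ | $r_{\rm win},\ r_{\rm lose}$ | $s^*$ |
|---|---|---|---|---|---|
| standard deviation | $(1-z)^2$ | $1/(1+\omega^2)$ | $1/2$ | $\omega+1,\ \omega-1$ | $\omega/(1+\omega^2)$ |
| EVaR | $e^{-z}$ | $\alpha$ | $\nu^2/(1+\nu^2)$ | $1,\ -1$ | $\log\nu$ |

Let $\psi_p(s)=p\,\ell(sr_{\rm win})+(1-p)\,\ell(sr_{\rm lose})$. In both cases $\psi_{p_0}$ is strictly convex and attains its minimum $\psi^*$ at $s^*>0$. Moreover, $\ell(s^*r_{\rm win})<\ell(s^*r_{\rm lose})$.

Choose $\eta>0$ so small that the interval $I=\{s:\psi_{p_0}(s)\le\psi^*+4\eta\}$ has three properties:

- it lies in $(0,\infty)$;
- the ratio of its endpoints is less than $1/\gamma$;
- for $s\in I$, the value $\psi_p(s)$ is strictly decreasing in $p$.

Choose $\varepsilon$ so small that $|\psi_p-\psi_{p_0}|\le\eta$ on $I$ whenever $|p-p_0|\le\varepsilon$. For such $p$, convexity gives $\psi_p\ge\psi^*+3\eta$ outside $I$.

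Suppose that the program halts, and take $N$ with $W_N>0$. Play optimally for $N$ steps and then stop. With $s=s^*\gamma^{-N}$ we get $\mathbb E\,\ell(sR)=\psi_{p_0+\varepsilon W_N}(s^*)<\psi^*$.

Suppose that it does not halt. Fix a policy and $s>0$. Then

$$
\mathbb E\,\ell(sR)=\mathbb E\,\psi_{p(x_\tau)}(s\gamma^\tau),
$$

where the integrand is $\ell(0)$ if $\tau=\infty$. At most one $N$ has $s\gamma^N\in I$. If there is none, or if $\psi_{p_0}(s\gamma^N)\ge\psi^*+2\eta$, then the integrand is always at least $\psi^*+\eta$.

In the remaining case, $\psi_{p(x)}(s\gamma^N)\le\psi^*+3\eta$ for every state $x$. The integrand is therefore at least $\psi_{p(x'_N)}(s\gamma^N)$, whether or not $\tau=N$. Since $\psi_p$ is affine in $p$, (5) gives

$$
\mathbb E\,\ell(sR)\ge\psi_{p_0+\varepsilon W_N}(s\gamma^N)>\psi_{p_0}(s\gamma^N)\ge\psi^* .
$$

So no policy improves on the baseline. ∎

## 7 Chance Constraints

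For chance constraints we let the controller choose between two branches. Take $v$ from Theorem 2.

The *test branch* starts at $\mathbf 0$. An action in $\mathcal A$ is *good* with probability $\frac14$, in which case the state moves according to $Q$. Otherwise it is *bad* and the branch ends. The action stop at state $x$ is good with probability $\frac12(1+v(x))$ and bad otherwise, and it ends the branch in either case.

The *reference branch* involves no decisions. Its first step is good with probability $\frac12$, each later step is good with probability $\frac14$, and its first bad step ends it.

When a branch ends, the process enters an absorbing state with zero reward. Let $J$ be the number of good steps. It is finite almost surely under every policy.

**Lemma 8.** *For $N\ge0$, the probability of $J\ge N+1$ in the reference branch is $\frac12\,4^{-N}$. Its maximum over policies in the test branch is $\frac12\,4^{-N}(1+W_N)$.*

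*Proof.* The first statement is immediate. For the second, we show by induction that the maximum from state $x$ is $\frac12\,4^{-N}(1+V_N(x))$. For $N=0$, stopping is optimal because $\frac12(1+v(x))\ge\frac14$. For $N\ge1$, stopping yields at most one good step, so the controller must use an action in $\mathcal A$. This contributes a factor $\frac14$ and one step of value iteration. ∎

A *one-counter MDP* is a finite MDP whose transitions change a counter by $-1$, $0$ or $1$. It *terminates* when the counter reaches 0.

**Theorem 9 (One Counter).** *It is undecidable whether a one-counter MDP, started with counter value 1, has a policy that terminates with probability greater than $2/7$. The same is true of the probability that the undiscounted total reward is positive, in MDPs with rewards in $\{-1,0,1\}$ that are absorbed almost surely under every policy.*

*Proof.* In the initial state, with probability $\frac12$ the counter is incremented and the state is unchanged. Otherwise the process moves to a state where the controller selects a branch. The counter then equals $N+1$ with probability $2^{-N-1}$. Each good step decrements the counter, and no other step changes it.

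By Lemma 8, the maximal termination probability is

$$
\sum_{N\ge0}2^{-N-1}\cdot\tfrac12\,4^{-N}\big(1+(W_N)_+\big)=\frac27+\frac14\sum_{N\ge0}8^{-N}(W_N)_+ .
$$

By Theorem 2, this exceeds $2/7$ if and only if the program halts.

For the second statement, pay $-1$ for each increment and $+1$ for each good step. The total reward $J-N$ is positive exactly when $J\ge N+1$. ∎

With discounting, the role of the counter is played by the logarithm of the distance to the target. We need this distance to take arbitrarily small positive values, which follows from a standard pigeonhole argument.

**Lemma 10.** *Let $\beta=D/D'$ with coprime integers $D>D'\ge2$. Integer polynomials with coefficients of absolute value less than $D$ take arbitrarily small positive values at $\beta$.*

*Proof.* If a nonzero integer polynomial vanishes at $\beta$, then $D$ divides its lowest nonzero coefficient. So the $D^n$ numbers $\sum_{j<n}c_j\beta^j$ with $c_j\in\{0,\dots,D-1\}$ are distinct. They lie in an interval of length $D\beta^n/(\beta-1)$. Since $\beta<D$, their smallest gap tends to 0 as $n\to\infty$. ∎

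**Theorem 11 (Discounted Chance Constraints).** *Fix a rational $\gamma\in(0,1)$, and let $\rho(R)=\mathbb P(R\ge\theta)$, where the rational target $\theta$ is part of the instance. If $1/\gamma$ is an integer, Improvement is decidable. Otherwise it is undecidable, even when $\theta=0$ and $\rho(\mu^B)=\frac12$.*

*Proof.* Put $\beta=1/\gamma$, and first suppose that $\beta$ is an integer. Scale the rewards and the target to integers, and let $C$ be the largest absolute reward divided by $1-\gamma$. Define integers $z_0=-\theta$ and $z_{t+1}=\beta(z_t+r_t)$. Then

$$
R-\theta=\gamma^t\Big(z_t+\sum_{j\ge0}\gamma^jr_{t+j}\Big).
$$

The target is surely met once $z_t>C$, and surely missed once $z_t<-C$. If $|z_t|\le C$ forever, then $R=\theta$. Meeting the target is thus the event of avoiding one absorbing state in a finite MDP that tracks $z_t$. Linear programming computes its probability, both for the baseline and at the optimum.

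Now let $\beta=D/D'$ be as in Lemma 10. Consider an MDP whose initial state has $2D$ equally likely outcomes. Of these, $2D-1$ stay in that state and pay the integers of absolute value less than $D$. The last pays 0 and moves to a state where the controller selects a branch, again with reward 0. The baseline selects the reference branch.

In either branch, a bad step pays $-\beta$, a good stop pays $-1$, and every other good step pays 0. The return of the branch, discounted from its start, is then $-\gamma^{J-1}$ in all cases. If the branch starts at time $t$, then

$$
R=\gamma^t\big(z-\gamma^{J-1}\big),\qquad z=\beta^3F(\beta).
$$

Here $F$ is the polynomial whose coefficients are the rewards collected in the initial state. Every polynomial of Lemma 10 occurs with positive probability.

If $z\le0$, the target 0 is missed in both branches. If $z>0$, it is met exactly when $J\ge n(z)$, where

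$$
n(z)=\min\{n\ge0:\gamma^{n-1}\le z\}.
$$

Suppose that the program does not halt. By Lemma 8 and Theorem 2(a), the reference branch is optimal for every $z$, so the baseline is optimal.

Suppose that it halts. Since $n(z)\to\infty$ as $z\downarrow0$, Lemma 8 and Theorem 2(b) show that the test branch is strictly better for all small $z>0$. Such values of $z$ occur with positive probability by Lemma 10, so the baseline can be improved.

It remains to arrange that $\rho(\mu^B)=\frac12$. The equation $R=0$ would give $\beta^{J+2}F(\beta)-1=0$, which is impossible because $D$ does not divide 1. Add a new initial state with a fair coin. Heads leads to the MDP above. Tails leads to a copy of the baseline's Markov chain with all rewards negated. The baseline's return is now symmetric and has no atom at 0, so $\rho(\mu^B)=\frac12$. The answer to Improvement is unchanged. ∎

## 8 Conclusions

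We have shown that value iteration on one fixed finite MDP can simulate a universal program, with halting signalled by the sign of a single coordinate. As a result, exact comparison with a baseline in a known discounted MDP is undecidable for every spectral risk measure with rational distortion, other than the expectation and the worst case. The same construction settles the strict threshold problems for maximal one-counter termination and for a single discounted chance constraint.

Questions that remain include 1) the smallest state space for which undecidability holds, since ours is fixed but very large, 2) the corresponding non-strict threshold problems, which our reductions do not address, and 3) natural classes of MDPs on which risk-sensitive guarantees can be decided exactly.
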